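\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,float,algorithm,algpseudocode}

\newcommand{\bA}{\bm{A}}
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\bm{1}}
\newcommand{\bl}{\bar{\bm{\lambda}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Kn}{\mathsf{K}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{One Eigenvalue Is NP-Hard:\\ The Precision Threshold for the Fr\'echet Mean of Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferguson and Meyer proposed to average graphs on $n$ vertices by their Fr\'echet mean for the $\ell_2$ distance between the $c$ largest adjacency eigenvalues. We determine how precisely this mean can be computed for sparse graphs. For every fixed $c$, a deterministic polynomial-time algorithm finds a graph within distance $2^{-\Omega(n)}$ of the mean, under a mild condition on the eigenvalues. On the same inputs, reaching distance $\exp(-n^{1+\varepsilon})$ is NP-hard for every $\varepsilon>0$. When $c=1$, hardness holds for samples of two graphs. It rests on the following theorem: deciding whether a given algebraic number is the spectral radius of some graph on $n$ vertices is NP-complete.
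\end{abstract}

\end{frontmatter}

\section{Introduction}
A statistical analysis of networks needs an average network. Ferguson and Meyer \cite{FM21} take the graph that minimizes the sum of squared distances to the sample, where two graphs are compared through their $c$ largest adjacency eigenvalues. This distance is easy to evaluate and needs no correspondence between vertices. Their central question is whether the minimizer can be computed to any prescribed precision. We answer that question.

For fixed $c$, precision $\exp(-n^{\beta})$ is reached in polynomial time if $\beta<1$, and reaching it is NP-hard if $\beta>1$. In particular the exact mean is NP-hard. This is so even in the smallest case: given two graphs, find a graph of the same size whose spectral radius is closest to the average of theirs.

The obstacle to proving hardness is that the problem prescribes one real number and has no host graph in which to place gadgets. We use the fact that a graph with eigenvalue $\alpha$ has all the Galois conjugates of $\alpha$ as eigenvalues. The argument has three steps.
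\begin{enumerate}
\item We encode an instance of \textsc{3-Partition} in a list of eigenvalues whose squares exhaust the bound $\sum_i\lambda_i^2\le n\lambda_1$. A graph that nearly has these eigenvalues, with the same largest one, must split into pieces that solve the instance.
\item We perturb the list so that it becomes one Galois orbit. The perturbed graph depends on the unknown solution, but the orbit does not.
\item We search for a graph with the resulting spectral radius by bisection, using Fr\'echet means as midpoints.
\end{enumerate}

Section~\ref{sec:art} reviews earlier work, and sections~\ref{sec:not} and~\ref{sec:mean} define the problem. Section~\ref{sec:main} states the results, section~\ref{sec:alg} gives the algorithm, and section~\ref{sec:app} has two applications. The theorems are proved in the appendices.

\section{State of the Art}\label{sec:art}
The method of \cite{FM21} fits a stochastic block model to the mean eigenvalues by gradient descent. Its main theorem concerns a fixed error as $n\to\infty$ and is conditional on a conjecture. The sequel \cite{FM22} develops the method for densities $n^{-2/3}\ll\rho_n\ll1$, again for a fixed error. It calls the exact problem intractable because the set of graphs is large and unordered. For the full spectrum, the Fr\'echet mean has at most nine times the average number of edges of the sample \cite{FM21b}.

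Constructing a graph from its spectrum has been attempted with metaheuristics \cite{CDMD22}. Several spectral problems about subgraphs or modifications of a given graph are hard \cite{DM10,MMST23}. The closest hardness result is due to Borobia and Canogar \cite{BC17}: it is NP-hard to decide whether a list of reals is the full spectrum of a nonnegative real matrix. We borrow their idea that a repeated Perron root splits a matrix into blocks, after which a trace inequality yields a partition problem. We know of no earlier hardness result when only the size of the graph and a bounded number of eigenvalues are given.

Every totally real algebraic integer is an eigenvalue of a graph \cite{Estes92}, and even of a tree \cite{Salez15}. The least size of a graph with spectral radius $\alpha$ is called the \emph{spectral radius order} of $\alpha$ \cite{JP20}. It determines the number of equiangular lines with a fixed angle in high dimension \cite{JTYZZ21}, and has been computed for some families of quadratic integers \cite{DGL25}. Shearer \cite{Shearer89} showed by a greedy construction that every real number at least $\sqrt{2+\sqrt5}$ is a limit of spectral radii. Our algorithm is also greedy. It spends a bounded number of vertices per bit, however large the target.

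The proofs also use Dillon's partial spreads \cite{Dillon74}, and a random partition of a spectral embedding as in Lee, Oveis Gharan and Trevisan \cite{LOT14}.

\section{Notation}\label{sec:not}
Let $\cG$ be the set of simple graphs on $n$ vertices. A smaller graph is placed in $\cG$ by adding isolated vertices. A graph $G$ has $m$ edges, adjacency matrix $\bA=\bA_G$, and eigenvalues $\lambda_1(G)\ge\dots\ge\lambda_n(G)$. The complete graph on $r$ vertices is $\Kn_r$. The indicator vector of a set $S$ is $\one_S$, and $\phi(S)=\sum_{u\in S}\phi_u$ for a vector $\phi$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\begin{definition}[Truncated spectral pseudometric \cite{FM21}]
With $\sigma_c(G)=(\lambda_1(G),\dots,\lambda_c(G))$, put
\[
d_{A_c}(G,G')=\|\sigma_c(G)-\sigma_c(G')\|_2 .
\]
\end{definition}

Running times count bit operations, and $n$ is always given in unary. Real roots of integer polynomials can be approximated and compared in polynomial time \cite{BPR06}. A search problem is NP-hard if an NP-complete problem can be decided in polynomial time with calls to any solver for it.

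\section{The Empirical Fr\'echet Mean}\label{sec:mean}
\begin{definition}[Empirical Fr\'echet mean]
An empirical Fr\'echet mean of $G_1,\dots,G_N\in\cG$ is a graph $G_N^*\in\cG$ that minimizes $\sum_i d_{A_c}^2(G,G_i)$ over $G\in\cG$. A graph $\widehat G\in\cG$ is a \emph{$\tau$-approximate mean} if $d_{A_c}(\widehat G,G_N^*)\le\tau$ for some empirical Fr\'echet mean $G_N^*$.
\end{definition}

This is the notion of approximation used in \cite{FM21}, except that we do not assume uniqueness. Let $\bl=\frac1N\sum_i\sigma_c(G_i)$. Then
\begin{equation}\label{eq:proj}
\frac1N\sum_{i=1}^N d_{A_c}^2(G,G_i)=\|\sigma_c(G)-\bl\|_2^2+\frac1N\sum_{i=1}^N\|\sigma_c(G_i)-\bl\|_2^2 ,
\end{equation}
so the Fr\'echet means are the graphs whose truncated spectrum is nearest to $\bl$.

\begin{definition}[Admissible sample]
A sample is \emph{admissible} if
\[
\bar\lambda_1\le \frac{n}{4c}\qquad\text{and}\qquad \bar\lambda_c\ge\max\left(10^6,\;11\sqrt{\bar\lambda_1}\right).
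\]
\end{definition}

The first condition expresses sparsity. The second says that the $c$ eigenvalues lie above the scale of a random bulk. Both hold for large $n$ when $\bar\lambda_1,\dots,\bar\lambda_c$ are of order $n\rho_n$ with $1/n\ll\rho_n\ll1$. This is the situation for sparse graphs with $c$ communities of comparable strength.

\section{Main Results}\label{sec:main}
\begin{theorem}[The precision threshold for the empirical Fr\'echet mean]\label{thm:main}
Fix $c\ge1$.
\begin{enumerate}
\item[(i)] Given an admissible sample, Algorithm~\ref{alg:mean} returns in deterministic polynomial time a graph $\widehat G\in\cG$ such that, for every empirical Fr\'echet mean $G_N^*$,
\[
\|\sigma_c(\widehat G)-\bl\|_2\le100\sqrt c\;2^{-n/(72c)},\qquad d_{A_c}(\widehat G,G_N^*)\le200\sqrt c\;2^{-n/(72c)} .
\]
\item[(ii)] For every $\varepsilon>0$, it is NP-hard to compute an $\exp(-n^{1+\varepsilon})$-approximate mean of an admissible sample. For $c=1$ this holds with $N=2$.
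\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app:alg} for (i) and \ref{app:bisect} for (ii).
\end{proof}

The graphs used in (ii) have density between $n^{-1/5}$ and $n^{-\Omega(1)}$, so they lie in the regimes of both \cite{FM21} and \cite{FM22}. Under the exponential time hypothesis, the exponent $n^{1+\varepsilon}$ can be lowered to $n(\ln n)^{O(1)}$ (Remark~\ref{rem:eth}). The source of the hardness is the next theorem.

\begin{theorem}[Prescribing one eigenvalue is NP-complete]\label{thm:one}
The following problem is NP-complete. Given $n$ and a monic irreducible integer polynomial whose roots are all real, decide whether its largest root is the spectral radius of a simple graph on $n$ vertices.
\end{theorem}
\begin{proof}
See \ref{app:list}, \ref{app:rigid} and \ref{app:galois}.
\end{proof}

\begin{remark}
The first bound in Theorem~\ref{thm:main}(i) is optimal up to a factor $O(\ln n)$ in the exponent, even with unlimited time. Average $c$ disjoint copies of $\Kn_r$ with $c$ disjoint copies of $\Kn_{r+1}$. Then $2\bar\lambda_1$ is an odd integer. For any $G\in\cG$, the number $2\lambda_1(G)-2\bar\lambda_1$ is a nonzero algebraic integer with at most $n$ conjugates, each of modulus at most $4n$. Hence $|\lambda_1(G)-\bar\lambda_1|\ge(4n)^{-n}$.
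\end{remark}

Conjugates also constrain the shape of the exact mean. Conjecture~2 of \cite{FM21} states that the Fr\'echet mean has the average density of the sample. This fails by a polynomial factor, for every choice of minimizer. The next result also shows that the edge bound of \cite{FM21b} does not extend to $d_{A_c}$.

\begin{proposition}[The Fr\'echet mean does not inherit the density]\label{prop:density}
Fix $c$ and let $n$ be large. There is a sample of forests all of whose empirical Fr\'echet means have $\Omega(n^{3/2})$ edges. There is also a sample of graphs of density $\Theta(n^{-1/2})$ all of whose empirical Fr\'echet means have density $\Omega(n^{-1/4})$.
\end{proposition}
\begin{proof}
See \ref{app:density}.
\end{proof}

\section{Identifying $\widehat G$ for Theorem~\ref{thm:main}}\label{sec:alg}
We first build one graph whose spectral radius is close to a rational number $x\ge10^6$. We grow an auxiliary graph $F$ in layers $V_0,V_1,\dots$, and at the end join $V_0$ completely to an independent set $R$ of $\lfloor x\rfloor$ new vertices. The current graph $F$ has a \emph{potential} $\phi$ and a \emph{deficit} $\delta$,
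\begin{equation}\label{eq:pot}
\phi=(I-\bA_F/x)^{-1}\one_{V_0},\qquad \delta=\frac{x^2}{\lfloor x\rfloor}-\phi(V_0).
\end{equation}
If the deficit were zero, $x$ would be an eigenvalue of the final graph. A vertex of $V_j$ has potential about $2^{-j}$ and lowers the deficit by about $4^{-j}$. It later serves as a point of attachment for a finer layer.

\begin{algorithm}[H]
\caption{A graph with spectral radius close to $x$}\label{alg:one}
\begin{algorithmic}[1]
\Require A rational $x\ge10^6$ and a number of rounds $T$
\State Let $F$ consist of a set $V_0$ of $\big\lfloor x^2/\lfloor x\rfloor\big\rfloor-22$ isolated vertices
\State Let $h$ be the integer with $16\le x2^{-h}<32$
\For{$j=1,\dots,T$}
\State Set $s=\max(0,j-h)$ and $V_j=\emptyset$
\While{$\delta\ge24\cdot4^{-j}$}
\State Choose an inclusion-minimal $S\subseteq V_s$ with $\phi(S)\ge x2^{-j}$
\State Add to $V_j$ a new vertex with neighborhood $S$, and recompute (\ref{eq:pot})
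\EndWhile
\EndFor
\State \textbf{Return:} the graph $H$ obtained by joining $R$ to $V_0$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{An approximate empirical Fr\'echet mean}\label{alg:mean}
\begin{algorithmic}[1]
\Require An admissible sample $G_1,\dots,G_N$
\State Compute rationals $x_i\in[\bar\lambda_i,\bar\lambda_i+2^{-n}]$ with $O(n)$ bits, for $i=1,\dots,c$
\State Run Algorithm~\ref{alg:one} on each $x_i$ with $T=\lfloor n/(144c)\rfloor$, obtaining $H_i$
\State \textbf{Return:} the disjoint union $\widehat G$ of $H_1,\dots,H_c$, completed with isolated vertices
\end{algorithmic}
\end{algorithm}

\section{Applications to Regression and to Equiangular Lines}\label{sec:app}
In \cite{FM21} the mean is used for the Fr\'echet regression of Petersen and M\"uller \cite{PM19}. Regression replaces $\bl$ in (\ref{eq:proj}) by a weighted average, so Theorem~\ref{thm:main}(i) applies whenever that average is admissible. For two graphs $G_0,G_1$ observed at times $0$ and $1$, the value at time $s$ is a graph whose truncated spectrum is nearest to $(1-s)\sigma_c(G_0)+s\,\sigma_c(G_1)$.

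\begin{corollary}\label{cor:reg}
Fix $c$ and $\varepsilon>0$. It is NP-hard to evaluate the Fr\'echet regression through two graphs at a given rational time within distance $\exp(-n^{1+\varepsilon})$, even if both graphs are disjoint unions of cliques.
\end{corollary}
\begin{proof}
See \ref{app:bisect}.
\end{proof}

Let $N_\vartheta(r)$ be the largest number of lines in $\mathbb R^r$ with common angle $\arccos\vartheta$. Let $\kappa$ be the spectral radius order of $\alpha=(1-\vartheta)/(2\vartheta)$. By \cite[Theorem~1.2]{JTYZZ21}, $N_\vartheta(r)/r$ tends to $\kappa/(\kappa-1)$ if $\kappa<\infty$, and to $1$ otherwise. Since $\kappa\le n$ exactly when some graph on $n$ vertices has spectral radius $\alpha$, Theorem~\ref{thm:one} gives the following.

\begin{corollary}
Given $n$ and an algebraic number $\vartheta\in(0,1)$, it is NP-complete to decide whether $\lim_{r\to\infty}N_\vartheta(r)/r\ge n/(n-1)$.
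\end{corollary}

\section{Conclusion}
For a fixed number of eigenvalues, the spectrum of the Fr\'echet mean of sparse graphs can be matched to $\Omega(n)$ bits in polynomial time. It cannot be matched to $n^{1+\varepsilon}$ bits unless $\mathrm P=\mathrm{NP}$. The exact mean depends on the arithmetic of the mean eigenvalues, and it can be far denser than every graph in the sample. These results support the decision in \cite{FM21} to seek an approximate mean.

Our hardness results concern the worst case and say nothing about random samples. For $c\ge2$ the reduction makes two calls on samples of size $O(n^3)$, and we do not know whether samples of two graphs suffice.

\appendix

\section{Classic Results}\label{app:classic}
\subsection{Eigenvalue inequalities}
For real symmetric matrices $B,B'$ with sorted eigenvalues, the inequalities of Weyl and of Hoffman and Wielandt \cite{HJ13} give
\[
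\lambda_i(B+B')\le\lambda_i(B)+\lambda_1(B'),\qquad \sum_i\big(\lambda_i(B)-\lambda_i(B')\big)^2\le\|B-B'\|_F^2 .
\]
In particular $|\lambda_i(B)-\lambda_i(B')|\le\|B-B'\|$. For a graph, the trace of $\bA^2$ and the Rayleigh quotient of $\one$ give
\begin{equation}\label{eq:budget}
\sum_i\lambda_i^2=2m\le n\lambda_1 .
\end{equation}

\subsection{Liouville's inequality}
\begin{lemma}\label{lem:liou}
Let $\alpha$ be an algebraic integer of degree at most $r$ whose conjugates lie in $[-n,n]$. If $\beta\ne\alpha$ is an eigenvalue of a graph in $\cG$, then $|\alpha-\beta|\ge(2n)^{-nr}$.
\end{lemma}
\begin{proof}
The nonzero algebraic integer $\alpha-\beta$ has at most $nr$ conjugates. Each has modulus at most $2n$, and their product has modulus at least $1$.
\end{proof}

\subsection{Symmetric matrices that are irreducible modulo two}
\begin{lemma}\label{lem:irr}
In time polynomial in $r$ one can construct a symmetric $r\times r$ matrix with entries in $\{0,1\}$ whose characteristic polynomial is irreducible modulo $2$.
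\end{lemma}
\begin{proof}
Shoup's deterministic algorithm \cite{Shoup90} finds an irreducible polynomial of degree $r$ over $\FF_2$ in polynomial time. The field $\FF_{2^r}$ that it defines has a basis that is orthonormal for the form $\operatorname{Tr}(uv)$, and such a basis is found by elimination \cite{Lempel75}. Multiplication by a root of the polynomial is self-adjoint for this form. Take its matrix in that basis.
\end{proof}

\subsection{\textsc{3-Partition}}
An \emph{instance} is a list of integers $\xi_1,\dots,\xi_{3k}$, written in unary, with sum zero. It is \emph{solvable} if it can be split into $k$ triples with sum zero. Deciding this is NP-complete: it is the strongly NP-complete problem \textsc{3-Partition} \cite{GJ79} after an affine change of the numbers.

If $B>2\max_i|\xi_i|$, appending triples $(B,B,-2B)$ does not affect solvability, because a zero-sum triple that contains a new number must be $(B,B,-2B)$. We therefore assume that $|\xi_i|\le k$, that $k$ is a power of $4$, and that $k$ exceeds a large constant depending on $c$ and $\varepsilon$.

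\section{Each layer gains two bits}\label{app:alg}
\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg:one} returns a graph $H$ with at most $2x-20+72T$ vertices such that $|\lambda_1(H)-x|\le24\cdot4^{-T}$ and $\lambda_2(H)\le10\sqrt x$.
\end{lemma}
\begin{proof}
We show by induction that each addition of a vertex, in any round $j$, has these properties:
\begin{enumerate}
\item[(a)] the set $S$ exists, $\phi(S)\le\frac98x2^{-j}$, and $|S|\le\frac98x2^{s-j}$;
\item[(b)] the new vertex has potential between $2^{-j}$ and $1.2\cdot2^{-j}$;
\item[(c)] $4^j\delta$ decreases by an amount between $1$ and $2$;
\item[(d)] each old potential increases by an amount between $0$ and $3\cdot2^{-j}/\sqrt x$.
\end{enumerate}
Suppose they hold for all additions so far. We draw three consequences.

First, $\delta\in[22,23)$ initially. By (c), each round $j$ starts with $4^j\delta\in[88,96)$ and ends with $4^j\delta\in[22,24)$. So a layer $V_j$ with $j\ge1$ has at most $72$ vertices, and at least $32$ once it is complete.

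Second, the vertices of $V_0$ start with potential $1$. By (d), the potential of a vertex of $V_i$ has grown by at most $432\cdot2^{-i}/\sqrt x$ since it was created. By (b), it lies in $[2^{-i},2\cdot2^{-i}]$.

Third, by (a) the edges that meet $V_0$ form a bipartite graph with at most $72\cdot\frac98x=81x$ edges, hence with norm at most $9\sqrt x$. The other edges form a graph of maximum degree at most $36+72$. Thus $\|\bA_F\|\le10\sqrt x$, and $Z=(I-\bA_F/x)^{-1}$ is entrywise nonnegative with $\|Z\|\le2$.

Consider the next addition. If $j\le h$, then $\phi(V_0)\ge x/2\ge x2^{-j}$. If $j>h$, then $\phi(V_s)\ge32\cdot2^{-s}>x2^{-j}$. So $S$ exists. In both cases $x2^{-j}\ge16\cdot2^{-s}$. Minimality gives $\phi(S)\le x2^{-j}+2\cdot2^{-s}$, and (a) follows. In particular $|S|\le x$.

Let $p$ be the potential of the new vertex and $\phi'$ the new potential on the old vertices. Solving (\ref{eq:pot}) gives
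\[
\phi'=\phi+\frac pxZ\one_S,\qquad p=\frac{\phi(S)}{x-\one_S^TZ\one_S/x},\qquad \phi'(V_0)-\phi(V_0)=\frac{p\,\phi(S)}x .
\]
Since $0\le\one_S^TZ\one_S/x\le2$ and $\|Z\one_S\|_2\le2\sqrt x$, these formulas give (b), (c) and (d). This completes the induction.

The number of vertices is at most $|R|+|V_0|+72T\le2x-20+72T$. A complete bipartite graph has one positive eigenvalue, so $\lambda_2(H)\le\|\bA_F\|\le10\sqrt x$. Let $f$ equal $\phi$ on $F$ and $x/\lfloor x\rfloor$ on $R$. Then $\bA_Hf-xf=-\delta\one_R$, which has norm at most $\delta\|f\|_2$. So $H$ has an eigenvalue within $\delta\le24\cdot4^{-T}$ of $x$, and it must be $\lambda_1(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The graphs $H_i$ have at most $n/2+72cT\le n$ vertices in total. By admissibility and Lemma~\ref{lem:alg}, the $c$ largest eigenvalues of $\widehat G$ are the numbers $\lambda_1(H_i)$. Each is within $24\cdot4^{-T}+2^{-n}\le100\cdot2^{-n/(72c)}$ of $\bar\lambda_i$, and sorting them does not increase the distance to $\bl$. By (\ref{eq:proj}), $\sigma_c(G_N^*)$ is at least as close to $\bl$ as $\sigma_c(\widehat G)$ is, which gives the second bound. The algorithm solves at most $n$ rational linear systems of polynomial size.
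\end{proof}

\section{A list of eigenvalues encodes the instance}\label{app:list}
\subsection{The short list}
Put $X=k^5$, $P=X^4$, $\theta_0=3X+P$ and $y_i=X-2\xi_i$. Let $\cT$ be the following list of $16k$ integers:
\begin{itemize}
\item $k$ copies of $3X+P$, $k$ copies of $3X-P$, and $2k$ copies of $-3X$;
\item for each $i\le3k$, the four numbers $P-y_i$, $-P-y_i$, $y_i$, $y_i$.
\end{itemize}
Apart from the $k$ copies of $\theta_0$, all entries have modulus less than $\theta_0$. Since $\sum_i\xi_i=0$,
\begin{equation}\label{eq:cubes}
\sum_{\theta\in\cT}\theta^3=18kXP^2-6P^2\sum_iy_i=0 .
\end{equation}

\begin{lemma}\label{lem:cubes}
Suppose $\cT$ is split into sublists, each with sum of cubes zero and with at most one copy of $\theta_0$. Then the instance is solvable.
\end{lemma}
\begin{proof}
Expand the sum of cubes of one sublist as a polynomial in $X$ and $P$ of degree at most $3$. Its coefficients are integers of modulus at most $16k(4k)^3<X/2$. Its monomials $X^iP^j=X^{i+4j}$ are distinct powers of $X$. So every coefficient vanishes.

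Let the sublist contain $\nu_\pm$ copies of $3X\pm P$, and the entries $\pm P-y_i$ for $i\in I_\pm$. The coefficients of $P^3$, $X^2P$ and $XP^2$ give, respectively,
\[
|I_+|-|I_-|=-(\nu_+-\nu_-),\qquad |I_+|-|I_-|=-9(\nu_+-\nu_-),\qquad |I_+|+|I_-|=3(\nu_++\nu_-).
\]
Hence $|I_+|=3\nu_+\in\{0,3\}$. The coefficients of $P^2$ and $XP$ give $\xi(I_+)\pm\xi(I_-)=0$, so $\xi(I_+)=0$. The nonempty sets $I_+$ solve the instance.
\end{proof}

\subsection{The long list}
Let $W=2^{14}k\theta_0^2$, and let $q$ be the power of $2$ with $W\theta_0\le q<2W\theta_0$. Put
\[
\omega=(q-1)W,\qquad D=\omega\theta_0,\qquad K=16kq^2 .
\]
These numbers are polynomial in $k$. Also $K$ is a power of $2$ and $D\le K/(16k)$.

The plane $\FF_q^2$ has $q+1$ lines through the origin, and we remove the origin from each. A function on $\FF_q^2$ has \emph{type} $\theta\in\cT$ if it equals $1$ on $W(\theta_0+\theta)/2$ of these lines, $-1$ on $W(\theta_0-\theta)/2$ others, and $0$ elsewhere.

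Consider the Fourier coefficients $\sum_vf(v)\chi(v)$ of such a function $f$. The trivial character gives $\omega\theta$. Every other character is trivial on exactly one line, and each line arises from $q-1$ characters. Such a character gives $qz-W\theta$, where $z$ is the value of $f$ on that line. So the multiset of the $q^2$ coefficients depends only on $\theta$.

Let $\Theta=(\Theta_1\ge\dots\ge\Theta_K)$ be the union of these multisets over $\theta\in\cT$. It is computed from the instance alone. Call the entries $\omega\theta$ \emph{principal} and the others \emph{minor}. Minor entries have modulus at most $2q$. Using Parseval's identity for the sum of squares, we obtain
\begin{equation}\label{eq:list}
\begin{gathered}
\Theta_1=\dots=\Theta_k=D,\qquad |\Theta_i|\le D-1\quad(i>k),\qquad \sum_i\Theta_i^2=KD,\\
\sum_{\text{minor}}|\Theta_i|^3\le128kq^5\le\omega^3/16 .
\end{gathered}
\end{equation}

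\begin{lemma}\label{lem:witness}
If the instance is solvable, there are a graph $\Gamma$ on $K$ vertices and an integer $K\times K$ matrix $U$ with first column $\one$ such that $U^TU=KI$ and $\bA_\Gamma U=U\diag(\Theta)$.
\end{lemma}
\begin{proof}
Let $e_1,\dots,e_4$ be a basis of $\FF_2^4$ and let $e_5$ be their sum. These are the generators of the Clebsch graph. The characters of $\FF_2^4$ correspond to the sign vectors $z\in\{\pm1\}^5$ with product $1$. To a zero-sum triple $\xi_{i_1},\xi_{i_2},\xi_{i_3}$ attach the weights
\[
w=(X+\xi_{i_1},\,X+\xi_{i_2},\,X+\xi_{i_3},\,P/2,\,P/2).
\]
The sixteen sums $\sum_jz_jw_j$ are $3X\pm P$, twice $-3X$, and the numbers $\pm P-y_i,y_i,y_i$ for $i=i_1,i_2,i_3$. Over the triples of a solution, they form $\cT$.

For each triple choose disjoint sets $S_1,\dots,S_5\subset\FF_q^2$, where $S_j$ is a union of $Ww_j$ lines. Form the Cayley graph of the elementary abelian $2$-group $\FF_2^4\times\FF_q^2$ with connection set $\bigcup_j\{e_j\}\times S_j$. The characters $(z,\chi)$ are orthogonal $\pm1$ eigenvectors. The eigenvalue of $(z,\chi)$ is the Fourier coefficient at $\chi$ of $\sum_jz_j\one_{S_j}$, a function of type $\sum_jz_jw_j$. So the disjoint union $\Gamma$ of these $k$ graphs has spectrum $\Theta$.

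Extend each character by zero to $\Gamma$. Multiply the nontrivial characters by the integer $\sqrt k$. Replace the $k$ trivial characters, which share the eigenvalue $D$, by their combinations under the Sylvester--Hadamard matrix of order $k$. These vectors, sorted by eigenvalue with $\one$ first, are the columns of $U$.
\end{proof}

\section{A graph whose spectrum nearly contains the list solves the instance}\label{app:rigid}
The next lemma assumes nothing about $n-K$ of the eigenvalues, except that they do not exceed the first.

\begin{lemma}\label{lem:rigid}
Let $\eta=K^{-48}$, and let $G$ be a graph on $n=Kt$ vertices. Suppose the spectrum of $\bA/t$ has a sublist $\beta_1,\dots,\beta_K$ with $|\beta_i-\Theta_i|\le\eta$ and $\beta_1=\lambda_1(G)/t$. Then the other eigenvalues of $\bA/t$ have modulus at most $1$, and the instance is solvable.
\end{lemma}
\begin{proof}
\emph{Step 1: $G$ is nearly regular.} Write $\lambda=\lambda_1(G)$. By (\ref{eq:budget}) and (\ref{eq:list}),
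\[
KD-2KD\eta\le\sum_{i=1}^K\beta_i^2\le\frac{2m}{t^2}\le\frac{n\lambda}{t^2}\le KD+K\eta .
\]
The two ends differ by at most $3K^2\eta$. So the squares of the other eigenvalues of $\bA/t$ sum to at most $3K^2\eta$, which proves the first claim. Let $\Theta^0$ be $\Theta$ with $n-K$ zeros added, sorted. The sorted spectrum of $\bA/t$ is within $2K\sqrt\eta$ of $\Theta^0$ in $\ell_2$. Moreover
\begin{equation}\label{eq:deg}
\sum_u(\deg u-\lambda)^2=\|\bA\one\|_2^2-4m\lambda+n\lambda^2\le2\lambda(n\lambda-2m)\le6K^3\eta t^3 .
\end{equation}

\emph{Step 2: we cut $G$ into cells.} Let $f_1,\dots,f_k$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $G$. For $i\le k$ we have $\lambda_i\ge t$ and $\lambda-\lambda_i\le2\eta t$. The eigenvalue equation gives $\|f_i\|_\infty\le\sqrt n/\lambda_i\le\sqrt{K/t}$. By (\ref{eq:deg}) and Cauchy--Schwarz,
\[
\sum_{uv\in E}\big(f_i(u)-f_i(v)\big)^2=\sum_u(\deg u-\lambda)f_i(u)^2+\lambda-\lambda_i\le3K^2\sqrt\eta\,t .
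\]
Map each vertex $u$ to $(f_1(u),\dots,f_k(u))$. Partition $\mathbb R^k$ by a uniformly shifted grid of cubes of side $\zeta=K^{-2}n^{-1/2}$. This partitions the vertices into cells. The expected number of edges between different cells is at most
\[
\frac1\zeta\sum_{i\le k}\sum_{uv\in E}|f_i(u)-f_i(v)|\le\frac k\zeta\left(3mK^2\sqrt\eta\,t\right)^{1/2}\le\frac12K^6\eta^{1/4}t^2=\frac12K^{-6}t^2 .
\]
Fix a grid that meets this bound and delete those edges. The new adjacency matrix $\bA'$ satisfies $\|\bA-\bA'\|_F\le K^{-3}t$. By Hoffman--Wielandt, the sorted spectrum $\beta'$ of $\bA'/t$ satisfies
\begin{equation}\label{eq:match}
\|\beta'-\Theta^0\|_2\le2K^{-3}.
\end{equation}
The list $\beta'$ is the union of the spectra of the cells. Matching $\beta'_i$ with $\Theta^0_i$ therefore assigns each entry of $\Theta$ to a cell. The principal entries give a splitting of $\cT$.

\emph{Step 3: no cell receives two copies of $D$.} Otherwise a combination of two eigenvectors of that cell gives a unit vector $f$, supported on the cell and with sum zero, such that
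\[
f^T\bA f/t=f^T\bA'f/t\ge D-2K^{-3}.
\]
Each $f_i$ varies by at most $\zeta$ on the cell, so $|\langle f,f_i\rangle|\le\zeta\sqrt n=K^{-2}$. Since $\lambda/t\le D+\eta$ and $\lambda_{k+1}/t\le D-1+\eta$, we get $f^T\bA f/t\le D-1+\eta+kK^{-4}$. This is a contradiction.

\emph{Step 4: each cell has sum of cubes zero.} Both vectors in (\ref{eq:match}) have norm at most $K$, so
\[
\sum_i\big|(\beta'_i)^3-(\Theta_i^0)^3\big|\le2K^{-3}\cdot3K^2\le1 .
\]
The cubes of the eigenvalues of a cell have a nonnegative sum, because that sum is proportional to its number of triangles. By (\ref{eq:list}), the entries of $\cT$ assigned to a cell thus satisfy $\omega^3\sum\theta^3\ge-\omega^3/16-1$. Since $\sum\theta^3$ is an integer, it is nonnegative. By (\ref{eq:cubes}) it is zero for every cell. Lemma~\ref{lem:cubes} now applies.
\end{proof}

\section{One algebraic number carries the list}\label{app:galois}
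Let $a\ge K^{52}$ be a power of $2$, and put
\[
t=a+6K^2,\qquad n=Kt,\qquad D_0=aD+2K^2,\qquad \cI=\{1\}\cup\{c+1,\dots,K\}.
\]
Let $\Delta_0$ be the matrix of Lemma~\ref{lem:irr} of order $K-c+1$, indexed by $\cI$. Let $\Delta'$ be the $K\times K$ block-diagonal matrix that equals $\Delta_0$ on $\cI$ and $2K$ times the identity on $\{2,\dots,c\}$. Then $\|\Delta'\|\le2K$. Let $\Delta$ be $\Delta'$ with $2K^2$ added to its $(1,1)$ entry, and define
\[
Q=a\diag(\Theta)+K\Delta .
\]
The matrix $Q$ is computed from the instance alone.

Let $\alpha$ be the largest eigenvalue of the block $Q_\cI$. The matrix $Q_\cI/K$ is integral and congruent to $\Delta_0$ modulo $2$. So the characteristic polynomial of $Q_\cI$ is irreducible over $\mathbb Q$, and it is the minimal polynomial of $\alpha$.

We have $\alpha\ge Q_{11}\ge aD+2K^3$. Weyl's inequality gives $\alpha\le aD+2K^3+K^2$ and $\lambda_2(Q_\cI)\le aD+K^2$. Hence
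\begin{equation}\label{eq:alpha}
D_0+K^3\le\alpha\le D_0+2K^3,
\end{equation}
and the $c$ largest eigenvalues of $Q$ are
\[
\bx=(\alpha,D_0,\dots,D_0).
\]
Finally,
\begin{equation}\label{eq:close}
\big|\lambda_i(Q)/t-\Theta_i\big|\le\frac{6K^2D+K\|\Delta\|}t\le\frac{10K^3}t\le K^{-48}.
\end{equation}
In particular all conjugates of $\alpha$ lie in $[-n,n]$.

\begin{proposition}\label{prop:key}
A graph $G$ on $n$ vertices with $\sigma_c(G)=\bx$ exists if and only if the instance is solvable.
\end{proposition}
\begin{proof}
Suppose $\sigma_c(G)=\bx$. The characteristic polynomial of $G$ is divisible by the minimal polynomial of $\alpha$, and it has the integer root $D_0$ with multiplicity at least $c-1$. So the spectrum of $Q$ is a sublist of the spectrum of $G$, and the largest eigenvalues agree. By (\ref{eq:close}) and Lemma~\ref{lem:rigid}, the instance is solvable.

Conversely, take $\Gamma$ and $U$ from Lemma~\ref{lem:witness}, and put
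\[
M=a\bA_\Gamma+U\Delta U^T=a\bA_\Gamma+2K^2\,\one\one^T+U\Delta'U^T .
\]
Then $MU=UQ$, so $M$ is similar to $Q$. Since $\|U\Delta'U^T\|\le2K^2$, the entries of the symmetric matrix $M$ are integers in $[0,a+4K^2]\subset[0,t-1]$.

Take $K$ classes of $t$ vertices. Between classes $i\ne j$ place an $M_{ij}$-regular bipartite graph. Inside class $i$ place an $M_{ii}$-regular graph, which exists because $t$ is even. In the resulting graph $G$, the vectors that are constant on classes form an invariant subspace on which $\bA$ acts as $M$. A nonnegative eigenvector for $\lambda_1(G)$ has a nonzero projection on this subspace, so $\lambda_1(G)=\alpha$. By (\ref{eq:close}) and the first claim of Lemma~\ref{lem:rigid}, the remaining eigenvalues of $G$ are at most $t<D_0$. Thus $\sigma_c(G)=\bx$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The graph is a certificate, so the problem is in NP. For hardness take $c=1$ and $a=K^{52}$. Then $n$ is polynomial in $k$. Map the instance to $n$ and the characteristic polynomial of $Q$, and apply Proposition~\ref{prop:key}.
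\end{proof}

\section{Approximate Fr\'echet means find the number by bisection}\label{app:bisect}
We keep the notation of \ref{app:galois} and put
\[
\tau=\exp(-n^{1+\varepsilon}),\qquad g=(2n)^{-nK},\qquad \gamma=n^{-1.2n}.
\]
Take $a=K^C$ for a fixed integer $C\ge\max(52,2/\varepsilon)$. Then $n$ is polynomial in $k$, and $K\le n^{\varepsilon/2}$. Since $k$ is large,
\begin{equation}\label{eq:scales}
10\tau\le g\le\gamma,\qquad 20\gamma<(2n)^{-n},\qquad n^{0.9}\le D_0,\qquad D_0+7K^3\le\frac n{8k}.
\end{equation}
By Lemma~\ref{lem:liou}, an eigenvalue of a graph in $\cG$ at distance less than $g$ from $\alpha$ equals $\alpha$. Likewise, an eigenvalue within $20\gamma$ of the integer $D_0$ equals $D_0$.

Let $\cL$ be the set of graphs in $\cG$ with $\lambda_2=\dots=\lambda_c=D_0$, and let $\Lambda=\{\lambda_1(G):G\in\cL\}$. When $c=1$ we have $\cL=\cG$. The next lemma is needed only to start the search when $c\ge2$.

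\begin{lemma}\label{lem:start}
Given a rational $y\in[D_0+2,D_0+3K^3]$, one can construct in polynomial time a sample of at most $2n^3$ graphs of $\cL$ with $|\bar\lambda_1-y|\le\gamma/2$.
\end{lemma}
\begin{proof}
For $0\le j\le\ell=3n/4$, let $L_j$ be $\Kn_{D_0+1}$ with a pendant path of $j$ further vertices. Let $r_j=\lambda_1(L_j)\in[D_0,D_0+1]$. Weyl's inequality gives $\lambda_2(L_j)\le2$. The eigenvalue equation at the vertex of attachment reads $\Psi(r_j)=\psi_j(r_j)$, where
\[
\Psi(z)=z-\frac{D_0}{z-D_0+1},\qquad \psi_0=0,\qquad \psi_j(z)=\frac1{z-\psi_{j-1}(z)} .
\]
On $[D_0,D_0+1]$ we have $D_0/4\le\Psi'\le D_0+1$. By induction, $0\le\psi_j\le2/D_0$ and $-1\le\psi_j'\le0$ there. As $\Psi(D_0)=0$, it follows that $r_j\le D_0+8/D_0^2$. Hence $\psi_i(r_j)=D_0^{-1}(1+O(D_0^{-2}))$ for $i\ge1$.

The recursion gives $\psi_j-\psi_{j-1}=\psi_j\prod_{i=1}^{j-1}\psi_i^2$. Since $j\le n\le D_0^2$, the value of this difference at $r_j$ is within an absolute constant factor of $D_0^{1-2j}$. The function $\Psi-\psi_{j-1}$ takes that value at $r_j$ and vanishes at $r_{j-1}$. By the mean value theorem, $\delta_j=r_j-r_{j-1}$ is within an absolute constant factor of $D_0^{-2j}$. With $\delta_0=1$, (\ref{eq:scales}) gives
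\[
\delta_{j-1}/\delta_j\le n^2/2,\qquad n^{-2n}\le\delta_\ell\le\gamma/4 .
\]

Let $N_1=\ell n^2$ and $Y=2N_1y-n^2\sum_{j=0}^{\ell-1}r_j$. Then $N_1D_0\le Y\le N_1(D_0+6K^3)$. Choose $N_1$ cliques whose spectral radii lie in $[D_0,D_0+6K^3]$ and sum to $\lfloor Y\rfloor$. A greedy expansion gives integers $0\le m_j\le n^2$ such that $\sum_{j=1}^\ell m_j\delta_j$ is within $\delta_\ell$ of $Y-\lfloor Y\rfloor$. For each $j\ge1$ take $m_j$ copies of $L_j$ and $n^2-m_j$ copies of $L_{j-1}$. The spectral radii of all these $2N_1$ graphs sum to within $\delta_\ell$ of $2N_1y$.

Add $c-1$ disjoint copies of $\Kn_{D_0+1}$ to each graph. By (\ref{eq:scales}) the results fit on $n$ vertices, and they lie in $\cL$. To run in polynomial time, use rational approximations of the $r_j$ within $n^{-3n}$. This preserves the bound $m_j\le n^2$ and adds at most $O(n^{-3n})$ to the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
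Suppose we have a solver for $\tau$-approximate means. We describe a search with polynomially many calls. It accepts as soon as it receives a graph with $\sigma_c=\bx$. It rejects if it reaches its limit on calls, or if a returned graph fails a property asserted for it below. All calls are admissible by (\ref{eq:scales}). By Proposition~\ref{prop:key}, the search never accepts an unsolvable instance.

Assume now that the instance is solvable, so that $\alpha\in\Lambda$, and that no call returns a graph with $\sigma_c=\bx$. We derive a contradiction.

\emph{One call.} Every call is on a sample from $\cL$, so $\bl=(\mu,D_0,\dots,D_0)$ for some $\mu$. When $c\ge2$ we will always have $|\mu-\alpha|\le14\gamma$. By (\ref{eq:proj}), the truncated spectrum of a Fr\'echet mean is within $|\mu-\alpha|$ of $\bl$. So the Fr\'echet mean and the returned graph both lie in $\cL$. Let $y^*$ and $y$ be their spectral radii. Then $y^*$ is a point of $\Lambda$ nearest to $\mu$, and $|y-y^*|\le\tau$. Since $y\ne\alpha$, we have $|y-\alpha|\ge g$. Hence $y$ and $y^*$ lie strictly on the same side of $\alpha$.

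\emph{The first bracket.} We need two graphs of $\cL$ with spectral radii $u<\alpha<v$. For $c=1$ take cliques with radii $D_0$ and $D_0+3K^3$, using (\ref{eq:alpha}). For $c\ge2$, Lemma~\ref{lem:start} gives a sample with $\mu-\alpha\in[\gamma,3\gamma]$. Then $y^*\in[\alpha,\alpha+6\gamma]$, so the solver returns a radius $v\in(\alpha,\alpha+7\gamma]$. A symmetric call gives $u\in[\alpha-7\gamma,\alpha)$.

\emph{Bisection.} Call the solver on the two graphs of the current bracket, so that $\mu=(u+v)/2$. Let $L=v-u$. Both $u$ and $v$ are at distance at least $g$ from $\alpha$, so $|y^*-\mu|\le|\alpha-\mu|\le L/2-g$. Therefore
\begin{equation}\label{eq:inside}
u+g\le y^*\le v-g,
\end{equation}
and $u<y<v$. Replace by $y$ the endpoint on the same side of $\alpha$.

We claim that two consecutive calls reduce the length to at most $L/2+\tau$. By symmetry assume $y<\alpha$, so that the first call gives the bracket $[y,v]$. If $y^*\ge\mu$, the claim already holds. Otherwise $\Lambda$ has no point in $(y^*,\mu]$, and so $\alpha>\mu$. Let $z^*$ and $z$ be the two radii in the second call. By (\ref{eq:inside}), $z^*\ge y+g>y^*$, and so $z^*>\mu$. There are two cases.
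\begin{itemize}
\item If $z<\alpha$, the new bracket $[z,v]$ has length at most $L/2+\tau$.
\item If $z>\alpha$, then $z^*>\alpha$, and $z^*$ is at least as close as $\alpha$ to $(y+v)/2$. Thus $z^*+\alpha\le y+v$. The new bracket $[y,z]$ has length at most $v-\alpha+\tau\le L/2+\tau$.
\end{itemize}
This proves the claim. After $2\lceil\log_2(n/g)\rceil=O(nK\ln n)$ calls, the length is at most $g+2\tau<2g$. This is impossible, because both endpoints are at distance at least $g$ from $\alpha$.

So the search accepts within that many calls. When $c=1$, every call is on a sample of two graphs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Let $G_0,G_1\in\cL$ be unions of $c$ cliques, with spectral radii $D_0$ and $D_0+3K^3$. Choose a rational $s\in[0,1]$ of polynomial size with $|D_0+3K^3s-\alpha|\le g/4$. If the instance is solvable, the truncated spectrum of the returned graph is within $g/2+\tau<g$ of $\bx$, and so equals $\bx$. Otherwise no graph has truncated spectrum $\bx$.
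\end{proof}

\begin{remark}\label{rem:eth}
The proof uses only (\ref{eq:scales}) and the fact that $a\ge K^{52}$ is a power of $2$. A \textsc{3-Sat} formula with $\nu$ variables gives an instance with $K\le\nu^{O(1)}$. For large $\nu$ take $a=2^{\lceil\sqrt\nu\rceil}$. Then $\ln(10/g)\le n(\ln n)^{C'}$ for a constant $C'$. A polynomial-time solver with precision $\exp(-n(\ln n)^{C'})$ would decide the formula in time $2^{O(\sqrt\nu)}$, contrary to the exponential time hypothesis \cite{IP01}.
\end{remark}

\section{Conjugates force the mean to have many edges}\label{app:density}
\begin{proof}[Proof of Proposition~\ref{prop:density}]
For the first claim use stars and $h=\lfloor\sqrt{n/c-1}\rfloor$. For the second use cliques and $h=\lfloor n^{3/4}\rfloor$. For $0\le j\le c$, let $F_j$ be the disjoint union of $j$ such graphs of spectral radius $h$ and $c-j$ of spectral radius $h-4$. The convex hull of the vectors $\sigma_c(F_j)$ consists of all nonincreasing vectors in $[h-4,h]^c$.

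Let $p$ be the power of $2$ in $(n/(2h),n/h]$. Let $H\in\cG$ be the Cartesian product of $\Kn_{h-1}$ and the path on $p-1$ vertices. Its $p-1$ largest eigenvalues are $h-2+2\cos(j\pi/p)$, so $\sigma_c(H)$ lies in that convex hull. Samples made of copies of the $F_j$ therefore have $\bl$ arbitrarily close to $\sigma_c(H)$. Since $\cG$ is finite, for one such sample every Fr\'echet mean has truncated spectrum $\sigma_c(H)$.

The number $h-2+2\cos(\pi/p)$ has $p/2$ conjugates, all at least $h-4$. They are eigenvalues of every Fr\'echet mean. By (\ref{eq:budget}), each mean has at least $p(h-4)^2/4=\Omega(nh)$ edges.
\end{proof}

\end{document}
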